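# Graph Metanetworks on Wide Networks Are Exactly as Powerful as Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

A property of the function computed by a Neural Network (NN) can be inferred by processing its weights with a metanetwork, or by *probing*, i.e. evaluating the NN at chosen inputs. Graph Metanetworks (GMNs), including scale equivariant ones, can simulate the forward pass, so they can probe. *Can they do anything more?* We prove that, on wide NNs with at least two hidden layers, they cannot. Consider any property of an $N$-pixel image stored in a sine or tanh network of width $\Omega(N\log N)$. At logarithmic message precision, the least product of depth and message dimension of a GMN that computes it equals its randomised query complexity, up to constant factors. Bidirectional GMNs correspond to adaptive queries, and forward GMNs to non-adaptive ones. For ReLU the same holds up to a logarithmic factor. The lower bounds come from a simulation theorem: on NNs drawn from a Gaussian posterior with a large output scale, few probes reproduce the whole output distribution of any GMN. Consequences include a constant-versus-linear separation between bidirectional and forward GMNs, and tight linear bounds for counting and connectivity. With one hidden layer, the equivalence fails.

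## 1 Introduction

Trained neural networks are now treated as data. Images and shapes are stored as Implicit Neural Representations (INRs), which are then classified or edited, and classifiers are ranked without being run on a test set. In these tasks the answer depends only on the *function* that the network represents. Metanetworks nevertheless work on its *weights*, which appear to offer much more than input-output access does. This leads to a basic question: *how much does a metanetwork gain from seeing the weights?*

One direction is understood. Kalogeropoulos, Bouritsas and Panagakis [1] introduced ScaleGMN, in a forward and a bidirectional variant, and analysed it through its ability to simulate the forward and backward pass of its input. They left open a full characterisation of its expressive power. Dayan, Eitan and Maron [2] later proved that permutation equivariant metanetworks approximate every continuous functional on compact sets of weights. These results do not say how large a metanetwork a given task needs, or whether it can ever do better than evaluating the input NN. Meanwhile, plain probing has proved competitive with GMNs in practice [3].

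We prove a converse to forward-pass simulation. On sufficiently wide input NNs, a GMN with $T$ iterations and messages of dimension $k$ is worth $\Theta(Tk)$ probes. The limit holds for arbitrary message and update functions, with or without equivariance, and even if neurons carry unique identifiers.

Our contributions are the following:

- We show that any GMN, run on a posterior sample fitted to an arbitrary signal, can be simulated with few adaptive probes of that signal (Theorem 4.1).
- For a forward GMN, we show that the signal can be erased outside one small fixed set of points with almost no effect on the output distribution (Theorem 4.2).
- We determine the GMN cost of *every* functional, up to constant factors for sine and tanh (Theorem 5.1).
- We separate the forward and bidirectional variants as far as possible, and show that two hidden layers are necessary (Corollary 5.2, Proposition 5.3).

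## 2 Related work

**Expressivity of metanetworks.** Forward-pass simulation was proved for Deep Weight Space networks by Navon et al. [4] and for GMNs by Lim et al. [5]. The backward pass was added in [1]. The work [2] compares the main permutation equivariant architectures and establishes universality, with no bound on the size of the metanetwork. Ma et al. [6] design GMNs that transfer across input widths. To our knowledge, no earlier result converts a metanetwork into a probing algorithm or determines the resources needed for a general functional.

**Probing.** Kofinas et al. [7] supply probe responses to a GMN as extra features. Herrmann et al. [8] show that interactive probing can be exponentially more efficient than non-interactive probing, and Kahana et al. [3] learn probe generators. Sarangi et al. [9] study identifiability and universality from finitely many probes. Our comparison is quantitative: it matches the number of probes to the resources of a given GMN.

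**Communication complexity.** Communication arguments give lower bounds for specific tasks in graph networks [10] and permutation invariant networks [11]. Our simulation is a *lifting theorem*, in the tradition of Raz and McKenzie [12] and Göös, Pitassi and Watson [13]. From these works we take the idea of querying a coordinate once a protocol has revealed too much about it. The general theorems of Chattopadhyay et al. [14] and Manor and Meir [15] concern Boolean gadgets of small discrepancy. Our gadget is real-valued and dictated by the network, and its coarse value is easy to estimate, so we give a separate proof. That proof needs large gadgets and does not improve the gadget sizes of [14, 15]. It also borrows a device from direct-sum arguments [16]: the inputs of the two parties are exposed in opposite orders.

## 3 Notation and Preliminaries

**Notation.** Let $\mathcal X$ be a set of $N\ge2$ inputs, such as pixels or test points, identified with $[N]=\{1,\dots,N\}$. A *signal* is a vector $u\in[-1,1]^N$. For $I\subseteq[N]$, the signal $u^I$ equals $u$ on $I$ and $0$ elsewhere. Logarithms are natural.

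**Feedforward Neural Networks (FFNNs).** An FFNN $u_\theta$ has fully connected layers of widths $d_0,\dots,d_L$, with $d_L=1$. The last layer is affine. The $L-1$ hidden layers use an activation $\sigma\in\{\sin,\tanh,\mathrm{ReLU}\}$.

**Graph Metanetworks.** As in [1], neurons are vertices and connections are edges. Their states $h_V^0,h_E^0$ are initialised from the corresponding biases and weights. For $t=1,\dots,T$,

$$
\begin{aligned}
m^t(i)&=\bigoplus_{j\in\mathcal N(i)}\mathrm{MSG}^t\big(h_V^{t-1}(i),h_V^{t-1}(j),h_E^{t-1}(i,j)\big),\\
h_V^t(i)&=\mathrm{UPD}_V^t\big(h_V^{t-1}(i),m^t(i)\big),\\
h_E^t(i,j)&=\mathrm{UPD}_E^t\big(h_V^{t-1}(i),h_V^{t-1}(j),h_E^{t-1}(i,j)\big).
\end{aligned}
$$

The output $\hat f(\theta)$ is a function of $\bigoplus_i\mathrm{READ}(h_V^T(i))$ and of the final states of the input and output vertices. In a *forward* GMN, $\mathcal N(i)$ is the preceding layer. In a *bidirectional* GMN, it consists of both adjacent layers.

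We call this a **$(T,k,p)$-GMN** if each $\oplus$ is the operation of a commutative monoid with at most $2^{kp}$ elements. This covers sums, means and maxima of $k$-dimensional messages with $p$-bit fixed-point accumulators. Nothing else is restricted. States may have any dimension and infinite precision, and the local functions are arbitrary Borel maps that may depend on the identities of the vertices. Both variants of ScaleGMN, run with finite-precision messages, are special cases.

**Probing.** A probing algorithm is a randomised algorithm that accesses a signal only by asking for values $u(x)$. It is *non-adaptive* if it selects all its points before seeing any answer.

**Random fits of a signal.** Let $L\ge3$ and $n=d_{L-1}$. Fix the first $L-2$ layers, which we call the *backbone*. Split layer $L-2$ into two parts, with feature maps $\varphi^A$ and $\varphi^B$. Then

$$
u_\theta(x)=a_0+\sum_{j=1}^n a_j\,\sigma\big(\langle w_j^A,\varphi^A(x)\rangle+\langle w_j^B,\varphi^B(x)\rangle+b_j\big).
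$$

Under the *prior*, all the $a_j,b_j,w_j^A,w_j^B$ are independent centred Gaussians, whose laws do not depend on $j$. We take $a_j\sim\mathcal N(0,s^2)$ for $0\le j\le n$, and make two assumptions:

- Each of the two inner products, viewed as a random vector indexed by $\mathcal X$, has covariance at least $\lambda\mathbf I$, where $0<\lambda\le1$.
- Each pre-activation in layer $L-1$ has variance at most $V$.

For i.i.d. weights, some $\lambda>0$ exists as soon as each part of the features has rank $N$ on $\mathcal X$. The *posterior* for a signal $u$ at noise level $\rho\in(0,1]$ is

$$
\mu_u(d\theta)\ \propto\ \exp\Big(-\frac1{2\rho^2}\sum_{x\in\mathcal X}\big(u_\theta(x)-u(x)\big)^2\Big)\,\mathrm{prior}(d\theta).\tag{1}
$$

For i.i.d. weights, this is the Gibbs distribution of the squared loss with weight decay on the last two layers.

## 4 Simulating metanetworks with probes

Put $\kappa=\log s$ for sine and tanh, and $\kappa=1$ for ReLU. In this section, constants depend only on $\sigma$ and $V$, and for ReLU also on $\lambda$. Given $\varepsilon\in(0,\frac12]$, we assume that

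$$
d_{L-3}\le n,\qquad n\ge CN\log s,\qquad s\ge\Big(\frac{nT}{\lambda\rho\varepsilon}\Big)^{C},\tag{2}
$$

where $C$ is a sufficiently large constant. Thus a width nearly linear in $N$ and a polynomially large output scale suffice. Large output scales are familiar from lazy training [17].

**Theorem 4.1.** *Assume (2). For every $(T,k,p)$-GMN $\hat f$ there is a probing algorithm that makes $O(Tkp/\kappa)$ probes, in at most $T+1$ batches, with the following property. For every signal $u$, its output distribution is within total variation distance $\varepsilon$ of the distribution of $\hat f(\theta)$, where $\theta\sim\mu_u$.*

**Theorem 4.2.** *Assume (2). For every forward $(T,k,p)$-GMN $\hat f$ there is a set $I\subseteq\mathcal X$ of size $O(Tkp/\kappa)$ with the following property. For every signal $u$, the distributions of $\hat f(\theta)$ under $\mu_u$ and under $\mu_{u^I}$ are within total variation distance $\varepsilon$.*

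The proofs are in Appendices A.3 and A.4. For sine and tanh with $p=O(\log s)$, both bounds are $O(Tk)$. They hold signal by signal, and hence for every dataset. For example, on INRs sampled from (1), no GMN classifier beats the best classifier that inspects $O(Tk)$ pixels by more than $\varepsilon$ in accuracy.

**Main idea.** Give the two parts of layer $L-2$ to two parties, Alice and Bob. After some randomness is made public, $u_\theta(x)$ depends on a block $\alpha_x\in\mathbb R^n$ held by Alice and a block $\beta_x\in\mathbb R^n$ held by Bob. All blocks are independent under the prior. A GMN becomes a protocol with $O(nTkp)$ bits of communication. We show that learning anything about $u(x)$ requires revealing $\Omega(n\kappa)$ bits about one of its two blocks.

**Challenge 1 - Coarse information is cheap.** The parties can estimate $u_\theta(x)$ on the scale of the prior with little communication. We therefore split the effect of changing $u(x)$ by frequency. The low frequencies have small total mass, because signals vary little compared with $s$. The high frequencies have exponentially small operator norm, because $\sigma$ is not affine.

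**Challenge 2 - Fitting correlates the parties.** Conditioning on the other pixels makes the two inputs dependent. We fix Alice's blocks *before* $x$ and Bob's blocks *after* $x$. Every other likelihood factor then involves only one party.

**Challenge 3 - Adaptivity.** The simulator needs $u(x)$ before it generates the message that reveals it. We let each party announce in advance which blocks its next message will expose. These announcements are too short to reveal the signal.

## 5 The cost of a functional

We now drop the prior and ask that the GMN be correct on all representations of a signal. Fix $d_0$ and $L$, a sufficiently large constant $D$, and then a sufficiently large constant $D'$. Let $\mathcal X$ be a grid $\{1,\dots,N^{1/d_0}\}^{d_0}$ with $N$ large. Let every hidden layer have width $n$, where $DN\log N\le n\le N^2$, and let $p=\lceil D'\log N\rceil$.

An *image* is a signal whose values are multiples of $1/N$. We say that $\theta$ *represents* the image $u$ if all parameters have absolute value at most $N^D$ and $|u_\theta(x)-u(x)|\le 1/(4N)$ on $\mathcal X$. Let $\mathfrak F$ be a non-constant function defined on any set of images.

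- $\mathsf{Cost}(\mathfrak F)$ is the least $Tk$ such that some random bidirectional $(T,k,p)$-GMN outputs $\mathfrak F(u)$ with probability at least $3/4$, on every $\theta$ that represents an image $u$ in the domain. $\mathsf{Cost}_{\rm FW}(\mathfrak F)$ is the same quantity for forward GMNs.
- $\mathsf Q(\mathfrak F)$ is the least number of probes with which $\mathfrak F(u)$ can be computed with probability at least $3/4$, for every $u$ in the domain. $\mathsf Q_{\rm NA}(\mathfrak F)$ is the same quantity for non-adaptive algorithms.

**Theorem 5.1.** *Let $L\ge3$. For sine and tanh, every $\mathfrak F$ satisfies*

$$
\mathsf{Cost}(\mathfrak F)=\Theta\big(\mathsf Q(\mathfrak F)\big),\qquad \mathsf{Cost}_{\rm FW}(\mathfrak F)=\Theta\big(\mathsf Q_{\rm NA}(\mathfrak F)\big),
$$

*with constants independent of $\mathfrak F$, $N$ and $n$. For ReLU, the upper bounds are the same and the lower bounds hold after division by $\log N$.*

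Every bound on randomised query complexity therefore becomes a bound on metanetworks. The proofs for this section are in Appendix A.5.

**Corollary 5.2.** *Let $L\ge3$, and let $\sigma$ be sine or tanh.*

1. *On binary images, each of the following has cost $\Theta(N)$: deciding whether the foreground is empty, counting its pixels, and deciding whether it is connected.*
2. *There is a functional with $\mathsf{Cost}=O(1)$ and $\mathsf{Cost}_{\rm FW}=\Theta(N)$.*

Access to the weights does give an advantage when there is only one hidden layer.

**Proposition 5.3.** *For $L=2$, counting the foreground pixels of a binary image has $\mathsf{Cost}_{\rm FW}=O(1)$, although $\mathsf Q=\Theta(N)$.*

**Operators.** An editing GMN reads new weights and biases from its edge and vertex states. A further $L$ forward iterations evaluate the edited NN at a given point, in $p$-bit arithmetic. Theorems 4.1 and 4.2 therefore apply to each pixel of the edited signal, with $T+L$ in place of $T$.

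**Limitations.** The width must exceed the number of points on which the task depends. This excludes the narrow INRs of common benchmarks. The distributional results concern the posterior (1) at a large output scale. Other training procedures may leave traces in the weights that a GMN can exploit, although Theorem 5.1 shows that such an advantage cannot hold on all representations. Finally, the simulator is efficient in its number of probes, and we make no claim about its running time.

## 6 Conclusion

For properties of the function computed by a wide, deep network, message passing over the weights has the power of probing. Depth times message dimension determines the number of probes, and backward messages supply adaptivity. Simulating the forward pass is thus an optimal strategy in this setting. Any substantial advantage of a GMN over probing must come from narrow or shallow inputs, from the distribution of trained weights, or from ease of learning.

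## A Deferred Proofs

For a signed measure, $\|\cdot\|$ denotes the total mass of its absolute value. This norm does not increase when we take a marginal or apply a Markov kernel. We assume (2) in A.1–A.4.

### A.1 From message passing to protocols

**Public and private randomness.** Let $z_j^A=(\langle w_j^A,\varphi^A(x)\rangle)_{x\in[N]}$. Its covariance is at least $\lambda\mathbf I$. We may therefore generate it as $z_j^A=g_j^A+(\alpha_{xj})_x$, where the $\alpha_{xj}$ are i.i.d. $\mathcal N(0,\lambda)$ and $g_j^A$ is an independent centred Gaussian vector. By Gaussian regression, $w_j^A$ is a linear function of $z_j^A$ plus an independent residual $e_j^A$. Define $g_j^B,\beta_{xj},e_j^B$ in the same way, and put

$$
Z_j=(a_j,b_j,g_j^A,g_j^B,e_j^A,e_j^B),\qquad Z=(a_0,Z_1,\dots,Z_n).
$$

Write $\alpha_x=(\alpha_{xj})_j$, $\beta_x=(\beta_{xj})_j$ and $g_{xj}=b_j+g_j^A(x)+g_j^B(x)$. Then

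$$
Y_x:=u_\theta(x)=a_0+\sum_{j=1}^n a_j\,\sigma(g_{xj}+\alpha_{xj}+\beta_{xj}).
$$

Given $Z$, this depends only on $(\alpha_x,\beta_x)$. Alice knows $(Z,\alpha)$, and hence all the $w_j^A$. Bob knows $(Z,\beta)$, and hence all the $w_j^B$.

**The protocol.** Each party maintains the states of its part of layer $L-2$ and of all edges incident to that part. Both parties maintain all remaining states.

In each iteration, the parties exchange their partial aggregates for the vertices of layers $L-3$ and $L-1$. There are at most $2n$ such vertices. Each party can then update every state that it maintains. One more round handles the readout.

For fixed $Z$, this is a deterministic protocol with $R=T+1$ rounds of simultaneous messages and at most $2^{4nkpR}$ transcripts. The output $\hat f(\theta)$ is a function of $Z$ and the transcript.

### A.2 Four estimates

Let $\psi(t)=e^{-t^2/(2\rho^2)}$. For any $v\in\mathbb R^N$, put $\omega(v)=\mathbb E\prod_x\psi(Y_x-v_x)$, with the expectation under the prior. Let $M=1/\omega(0)$, and define a measure on $(Z,\alpha,\beta)$ by

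$$
P_v=M\prod_x\psi(Y_x-v_x)\cdot\mathrm{prior}.
$$

Its normalisation induces the law $\mu_v$ on $\theta$, and we denote it by $\mu_v$ as well. Note that $P_0=\mu_0$.

**Lemma A.1.** *For every $v\in\mathbb R^N$, the measure $P_v$ has mass at most $1$. Its density with respect to the prior is at most $M\le s^{2N}$.*

*Proof.* Given the hidden layers, $Y$ is a centred Gaussian vector with some covariance $\Sigma$. Hence

$$
\omega(v)=\mathbb E\Big[\det(\mathbf I+\Sigma/\rho^2)^{-1/2}\exp\big(-\tfrac12v^\top(\Sigma+\rho^2\mathbf I)^{-1}v\big)\Big]\le\omega(0).
$$

Since $|\sigma(z)|\le|z|$, we have $\mathbb E\Sigma_{xx}\le s^2(1+nV)$. The AM–GM inequality for the eigenvalues and Jensen's inequality give

$$
\omega(0)\ge\big(1+s^2(1+nV)/\rho^2\big)^{-N/2}\ge s^{-2N}.
$$

The density bound follows from $\psi\le1$. ∎

**Lemma A.2.** *There is an absolute constant $c_1$ such that, for every $v\in[-1,1]$, we can write*

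$$
\psi(t-v)-\psi(t)=\int G_v(y)\,\psi(t-y)\,dy+\mathbb E_\xi\big[\gamma_v(\xi)e^{\mathrm i\xi t}\big],\qquad \xi\sim\mathcal N(0,\rho^{-2}),
$$

*where $\int|G_v|\le c_1s^{-1/2}$ and $|\gamma_v(\xi)|\le2\cdot\mathbf 1[|\xi|>s^{-1/2}]$.*

*Proof.* Fix a real Schwartz function $J_0$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $J(y)=s^{-1/2}J_0(s^{-1/2}y)$. Since $\psi(t)=\mathbb E_\xi e^{\mathrm i\xi t}$,

$$
\psi(t)=(J*\psi)(t)+\mathbb E_\xi\big[(1-\hat J(\xi))e^{\mathrm i\xi t}\big].
$$

Take $G_v(y)=J(y-v)-J(y)$ and $\gamma_v(\xi)=(1-\hat J(\xi))(e^{-\mathrm i\xi v}-1)$. Then $\int|G_v|\le\int|J'|=s^{-1/2}\int|J_0'|$. ∎

The next lemma is where the nonlinearity enters. Consider the integral operator on $L^2(\mathcal N(0,\lambda))$ with kernel

$$
K^\xi_{xj}(\alpha,\beta)=\exp\big(\mathrm i\xi a_j\,\sigma(g_{xj}+\alpha+\beta)\big).
$$

**Lemma A.3.** *There is a constant $c_0>0$ such that, with $\tau=e^{-c_0\kappa}$, we have $\mathbb E_{Z_j}\|K^\xi_{xj}\|_{\rm op}\le\tau$ whenever $|\xi|\ge s^{-1/2}$.*

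*Proof.* Let $\alpha,\alpha',\beta,\beta'$ be i.i.d. $\mathcal N(0,\lambda)$, and put

$$
S=g_{xj}+\tfrac12(\alpha+\alpha'+\beta+\beta'),\qquad U=\tfrac12(\alpha-\alpha'),\qquad U'=\tfrac12(\beta-\beta').
$$

These are independent centred Gaussians with variances in $[\lambda/2,V]$. Define

$$
\Delta=\sigma(S+U+U')-\sigma(S-U+U')-\sigma(S+U-U')+\sigma(S-U-U').
$$

For $K=K^\xi_{xj}$, we have $\|K\|_{\rm op}^4\le\operatorname{tr}\big((KK^*)^2\big)=\mathbb E[e^{\mathrm i\xi a_j\Delta}\mid Z_j]$. Average over $Z_j$, integrating $a_j\sim\mathcal N(0,s^2)$ first. With Jensen's inequality, this gives

$$
\big(\mathbb E\|K\|_{\rm op}\big)^4\le\mathbb E\,e^{-\xi^2s^2\Delta^2/2}\le\mathbb E\,e^{-s\Delta^2/2}.\tag{3}
$$

*Sine and tanh.* The addition formulas give, respectively,

$$
\Delta=-4\sin S\,\sin U\,\sin U',\qquad
\Delta=-\frac{\sinh 2S\,\sinh 2U\,\sinh 2U'}{\prod_{\pm,\pm}\cosh(S\pm U\pm U')}.
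$$

In both cases, $|\Delta|^{-1/4}$ is integrable against $e^{-(S^2+U^2+U'^2)/(2V)}$. The joint density of $(S,U,U')$ is at most $O(\lambda^{-3/2})$ times this function. Since $e^{-y^2/2}\le|y|^{-1/4}$, the right side of (3) is $O(s^{-1/8}\lambda^{-3/2})$. By (2), this is at most $s^{-1/16}$. So $c_0=1/64$ works.

*ReLU.* Consider the event that $|S|\le\sqrt\lambda/4$ and $U,U'\in[\sqrt\lambda,5\sqrt\lambda/4]$. Its probability is bounded below in terms of $\lambda$ and $V$. On this event $\Delta\ge3\sqrt\lambda/4$, so $e^{-s\Delta^2/2}\le1/2$. The right side of (3) is therefore bounded away from $1$. ∎

For the last estimate, let $\nu$ be a probability measure on a Euclidean space $E$, and let $\mathcal A,\mathcal B\subseteq E^N$ be Borel sets. Put

$$
F_x(\alpha_{\le x})=\int\mathbf 1_{\mathcal A}\,d\nu^{N-x}(\alpha_{>x}),\qquad f_x=F_x/F_{x-1},
$$

with $f_x=1$ where $F_{x-1}=0$. Thus $f_x$ is the density of $\alpha_x$ given $\alpha_{<x}$ and $\alpha\in\mathcal A$. It always satisfies $\int f_x\,d\nu(\alpha_x)=1$. Define $F'_x(\beta_{\ge x})$ and $f'_x=F'_x/F'_{x+1}$ from $\mathcal B$ in the same way, *with the order of the blocks reversed*.

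**Lemma A.4.** *Fix $x$ and $\Lambda\ge1$. Let $\mathcal A'\subseteq\mathcal A\cap\{f_x\le\Lambda\}$ and $\mathcal B'\subseteq\mathcal B\cap\{f'_x\le\Lambda\}$. Let $K_1,\dots,K_N:E^2\to\mathbb C$ satisfy $|K_y|\le1$. Then*

$$
\Big|\int_{\mathcal A'\times\mathcal B'}\prod_yK_y(\alpha_y,\beta_y)\,d\nu^{2N}\Big|\le\Lambda\,\|K_x\|_{\rm op}\,\nu^N(\mathcal A)\,\nu^N(\mathcal B).
$$

*Proof.* Fix $\alpha_{<x}$ and $\beta_{>x}$. The factors with $y>x$ now depend only on $\alpha$, and those with $y<x$ only on $\beta$. Integrating out $\alpha_{>x}$ and $\beta_{<x}$ leaves $\iint\phi(\alpha_x)K_x(\alpha_x,\beta_x)\phi'(\beta_x)\,d\nu\,d\nu$, where

$$
\phi=\int\mathbf 1_{\mathcal A'}\prod_{y>x}K_y\,d\nu^{N-x}(\alpha_{>x}),\qquad
\phi'=\int\mathbf 1_{\mathcal B'}\prod_{y<x}K_y\,d\nu^{x-1}(\beta_{<x}).
$$

Almost everywhere, $|\phi|\le F_{x-1}f_x\mathbf 1[f_x\le\Lambda]$. Hence $\|\phi\|_{L^2(\nu)}\le\sqrt\Lambda\,F_{x-1}$, and likewise $\|\phi'\|_{L^2(\nu)}\le\sqrt\Lambda\,F'_{x+1}$. The double integral is thus at most $\Lambda\|K_x\|_{\rm op}F_{x-1}F'_{x+1}$ in absolute value. Integrating over $\alpha_{<x}$ and $\beta_{>x}$ gives the claim. ∎

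### A.3 Proof of Theorem 4.1

Take $\nu=\mathcal N(0,\lambda\mathbf I_n)$ and $\Lambda=\tau^{-n/2}$. By (2) and Lemma A.1,

$$
M(R+1)^{2N}\le s^{3N},\qquad\Lambda\ge s^{8N}.\tag{4}
$$

**Step 1: announcements.** Fix $Z$, and let $t_r$ denote the transcript of the first $r$ rounds. Let $\mathcal A(t_r)$ be the set of $\alpha$ on which Alice sends her messages in $t_r$ when she receives Bob's messages in $t_r$. Define $\mathcal B(t_r)$ symmetrically. For each $r$, the rectangles $\mathcal A(t_r)\times\mathcal B(t_r)$ partition the inputs. Let $f_{r,x}$ and $f'_{r,x}$ be the conditional densities of these two sets.

Alice's *alarm time* for $x$ is the first $r\in[R]$ at which $f_{r,x}(\alpha)>\Lambda$ during the run, or $\infty$ if there is none. Bob's alarm time is defined with $f'_{r,x}$. Let $I_r$ be the set of points with an alarm time at most $r$, so that $I_0=\emptyset$. For $0\le r\le R$, let $\pi_r$ consist of $t_r$ and all alarm times that are at most $r+1$. We use three facts.

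- (a) $\pi_r$ determines $\pi_{r-1}$, and $\pi_{r-1}$ determines $I_r$.
- (b) The inputs that produce $\pi_r$ form a rectangle $\mathcal A'\times\mathcal B'$. If $x\notin I_r$, then $\mathcal A'\subseteq\mathcal A(t_r)\cap\{f_{r,x}\le\Lambda\}$, and likewise for $\mathcal B'$.
- (c) At most $(R+1)^{2N}$ values of $\pi_r$ share the same $t_r$.

Facts (a) and (c) are immediate. For (b), note that $\mathcal A(t_{r+1})$ depends only on $t_r$ and on Alice's next message. Her alarms up to time $r+1$ are therefore functions of $\alpha$ and $t_r$, and the same holds for Bob. When $r=0$, the inclusions hold because $f_{0,x}=f'_{0,x}=1$.

**Step 2: points without an alarm can be erased.** Let $P_v^r$ be the image of $P_v$ on $(Z,\pi_r)$. For a signal $u$, define

$$
\widetilde P^r(dZ,\pi_r)=P^r_{u^{I_r}}(dZ,\pi_r),
$$

where $I_r$ is read from $\pi_r$. We claim that

$$
\|P_u^r-\widetilde P^r\|\le\delta:=N\big(2c_1s^{-1/2}+s^{-1}\big).\tag{5}
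$$

For $v\in\mathbb R^N$ and $0\le x\le N$, define a hybrid measure $H_x^v$ on $(Z,\pi_r)$. At a given $\pi_r$, it equals $P^r_{v'}$, where $v'$ is $v$ with the coordinates in $[x]\setminus I_r$ set to zero. Thus $H_0^u=P_u^r$ and $H_N^u=\widetilde P^r$.

Since $v'$ varies with $\pi_r$, we must also control the masses of the hybrids. Let $m_x$ be the supremum of the mass of $H_x^v$ over all $v\in[-1,1]^x\times\mathbb R^{N-x}$. Lemma A.1 gives $m_0\le1$.

Fix $x\ge1$ and such a $v$. The measures $H_{x-1}^v$ and $H_x^v$ agree wherever $x\in I_r$. Elsewhere, their difference is obtained by using $\psi(Y_x-v_x)-\psi(Y_x)$ as the $x$-th likelihood factor. We split this factor by Lemma A.2.

*Low frequencies.* Let $v[x\leftarrow y]$ be $v$ with its $x$-th coordinate replaced by $y$. The first term contributes at most

$$
\int|G_{v_x}(y)|\,\big\|H_{x-1}^{v[x\leftarrow y]}\big\|\,dy\le c_1s^{-1/2}\,m_{x-1}.
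$$

*High frequencies.* As a kernel in $(\alpha_x,\beta_x)$, the function $e^{\mathrm i\xi Y_x}$ equals $e^{\mathrm i\xi a_0}\bigotimes_jK^\xi_{xj}$. Its operator norm is $\prod_j\|K^\xi_{xj}\|_{\rm op}$. For $|\xi|>s^{-1/2}$, this has expectation at most $\tau^n$, by Lemma A.3 and the independence of the $Z_j$.

For each $Z$ and each $\pi_r$ with $x\notin I_r$, fact (b) lets us apply Lemma A.4, with the other likelihood factors as the kernels $K_y$. By (c), the products $\nu^N(\mathcal A(t_r))\,\nu^N(\mathcal B(t_r))$ sum to at most $(R+1)^{2N}$ over all $\pi_r$. The second term therefore contributes at most

$$
2M\Lambda\tau^n(R+1)^{2N}=2M(R+1)^{2N}/\Lambda\le s^{-1},
$$

where we used (4).

Together, these bounds give

$$
\|H_{x-1}^v-H_x^v\|\le c_1s^{-1/2}m_{x-1}+s^{-1}.\tag{6}
$$

In particular, $m_x\le(1+c_1s^{-1/2})m_{x-1}+s^{-1}$. Since $\delta\le1$ by (2), induction gives $m_x\le1+x\delta/N\le2$. Summing (6) over $x$ proves (5).

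For $r=0$, the measure $\widetilde P^0=P_0^0$ is a probability measure. So (5) also shows that

$$
1-\delta\le\|P_u\|\le1,\qquad\|P_u-\mu_u\|\le\delta\qquad\text{for every signal }u.\tag{7}
$$

**Step 3: the simulator.** Draw $(Z,\pi_0)$ according to $\mu_0$. Then, for $r=1,\dots,R$:

1. Probe $u$ at the new points of $I_r$. This set is known from $\pi_{r-1}$.
2. Draw $\pi_r$ from its conditional distribution given $(Z,\pi_{r-1})$ under $\mu_{u^{I_r}}$.

Finally, return the GMN output determined by $(Z,t_R)$.

Let $S_r$ be the distribution of the simulated pair $(Z,\pi_r)$. Then $S_0=\widetilde P^0$. By (a), $\widetilde P^r$ is obtained from its own marginal on $(Z,\pi_{r-1})$ by the same Markov kernel that takes $S_{r-1}$ to $S_r$. By (5), that marginal is within $\delta$ of $P_u^{r-1}$. Hence

$$
\|S_r-P_u^r\|\le\|S_r-\widetilde P^r\|+\delta\le\|S_{r-1}-P_u^{r-1}\|+2\delta.
$$

It follows that

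$$
\|S_R-P_u^R\|\le(2R+1)\delta.\tag{8}
$$

**Step 4: the number of probes.** Fix $Z$ and a complete transcript $t_R$. On its rectangle,

$$
\Lambda^{|I_R|}\le\prod_x\Big(1+\sum_{r=1}^Rf_{r,x}(\alpha_{\le x})\Big)\prod_x\Big(1+\sum_{r=1}^Rf'_{r,x}(\beta_{\ge x})\Big).
$$

Integrate the right side over *all* inputs, in the orders $\alpha_N,\dots,\alpha_1$ and $\beta_1,\dots,\beta_N$. Each integration gives a factor $R+1$. Summing over transcripts and using Lemma A.1 and (4), we get

$$
\int\Lambda^{|I_R|}\,dP_u\le M\,2^{4nkpR}(R+1)^{2N}\le s^{3N}\Lambda^{q},\qquad q:=\frac{4nkpR\log2}{\log\Lambda}=O\Big(\frac{Tkp}{\kappa}\Big).
$$

By Markov's inequality, $P_u(|I_R|\ge q+\frac12)\le s^{3N}\Lambda^{-1/2}\le s^{-1}$. Every integer below $q+\frac12$ is at most $2q$.

We stop the simulator, with an arbitrary output, if it is about to exceed $2q$ probes. By (8), this happens with probability at most $s^{-1}+(2R+1)\delta$. By (7) and (8), the total error is $O(TNs^{-1/2})$, which is at most $\varepsilon$ by (2). ∎

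### A.4 Proof of Theorem 4.2

In a forward GMN, the states of layers $0,\dots,L-2$ depend only on the backbone. The states of neuron $j$ in layer $L-1$ and of its incoming edges can therefore be computed by a separate protocol. This protocol uses only $Z_j$, $(\alpha_{xj})_x$ and $(\beta_{xj})_x$. Each party sends one partial aggregate per iteration, so its transcript $t^j$ takes at most $2^{2Tkp}$ values. The GMN output is a function of $(Z,t^1,\dots,t^n)$.

**Choice of $I$.** Now take $\nu=\mathcal N(0,\lambda)$ and $\Lambda=\tau^{-1/2}$. Let $f_x,f'_x$ be the conditional densities for the rectangle $\mathcal A\times\mathcal B$ of $t^j$. Let $\zeta_{xj}$ be the prior probability that $f_x>\Lambda$ or $f'_x>\Lambda$. Define

$$
I=\Big\{x:\ \frac1n\sum_j\zeta_{xj}>\frac{1-\sqrt\tau}2\Big\}.
$$

This set depends on neither $Z$ nor the signal.

Put $\chi(\Lambda)=\log\Lambda-1+1/\Lambda$, which is positive and increasing for $\Lambda>1$. Since $f\log f-f+1\ge0$, every probability density $f$ satisfies

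$$
\int f\log f\,d\nu=\int(f\log f-f+1)\,d\nu\ge\chi(\Lambda)\int_{f>\Lambda}f\,d\nu.
$$

Moreover, $\prod_xf_x=1/\nu^N(\mathcal A)$ almost everywhere on $\mathcal A$. Therefore

$$
\chi(\Lambda)\sum_x\Pr[f_x>\Lambda\mid\mathcal A]\le\sum_x\mathbb E[\log f_x\mid\mathcal A]=\log\frac1{\nu^N(\mathcal A)}.
$$

Add the same inequality for $\mathcal B$, and average over rectangles and $Z_j$. The right side becomes the entropy of $t^j$ given $Z_j$. Thus $\chi(\Lambda)\sum_x\zeta_{xj}\le2Tkp\log2$ for every $j$.

Since $\Lambda=e^{c_0\kappa/2}$ and $\kappa\ge1$, we have $\chi(\Lambda)=\Omega(\kappa)$ and $1-\sqrt\tau=\Omega(1)$. Hence $|I|=O(Tkp/\kappa)$.

**Erasing one point.** Let $x\notin I$. Compare the images of $P_v$ and $P_{v[x\leftarrow0]}$ on $(Z,t^1,\dots,t^n)$, for any signal $v$. By Lemmas A.1 and A.2, the low frequencies contribute at most $c_1s^{-1/2}$.

For the high frequencies, write every other likelihood factor as $\mathbb E_{\xi_y}e^{\mathrm i\xi_y(Y_y-v_y)}$. For fixed $\xi\in\mathbb R^N$, the integral factorises over the neurons. The contribution is therefore at most

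$$
2M\sup_{\xi:\,|\xi_x|>s^{-1/2}}\ \prod_{j=1}^n\mathbb E_{Z_j}\sum_{t^j}\Big|\int_{\mathcal A(t^j)\times\mathcal B(t^j)}\prod_yK^{\xi_y}_{yj}(\alpha_{yj},\beta_{yj})\,d\nu^{2N}\Big|.
$$

In the $j$-th factor, the inputs with $f_x>\Lambda$ or $f'_x>\Lambda$ contribute at most $\zeta_{xj}$. The remaining inputs contribute at most $\Lambda\tau=\sqrt\tau$, by Lemmas A.3 and A.4. By the AM–GM inequality and (2), the displayed expression is at most

$$
2M\prod_j\big(\zeta_{xj}+\sqrt\tau\big)\le2s^{2N}\Big(\frac{1+\sqrt\tau}2\Big)^n\le s^{-1}.
$$

Erase the points outside $I$ one at a time. The images of $P_u$ and $P_{u^I}$ are then within $\delta$. By (7), the images of $\mu_u$ and $\mu_{u^I}$ are within $3\delta\le\varepsilon$. ∎

### A.5 Proofs for Section 5

**Proof of Theorem 5.1.**

*Upper bounds.* We use the forward-pass simulation of [1, 4, 5]. Each edge sends its weight times the current activation of its source, and each vertex adds its bias and, if it is hidden, applies $\sigma$. Widths and weights are polynomial in $N$, and $\sigma$ is 1-Lipschitz. So all values, and the amplification of rounding errors, are polynomial in $N$. With $p=\lceil D'\log N\rceil$ bits, the output vertex obtains $u_\theta(x)$ to within $1/(8N)$, which determines $u(x)$.

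Running $q$ non-adaptive probes in parallel takes $T=L$ and $k=q$. For $q$ adaptive probes, the output vertex keeps the state of the algorithm. It sends the index of the next point back to the input layer in $L$ iterations: each vertex passes the index on, and each receiver divides the sum by the number of senders. This takes $T\le2Lq$ and $k=1$.

*A backbone.* Let $\iota:\mathcal X\to[N]$ be an affine bijection. According to the activation, consider the $N$ features

$$
\sin\frac{\pi i\iota}{N+1},\qquad\tanh\big(N(\iota-i+\tfrac12)\big),\qquad\mathrm{ReLU}(\iota-i+1),\qquad i\in[N].
$$

Their $N\times N$ matrix $\Phi$, with rows indexed by $\iota$, has an inverse of norm $O(1)$:

- For sine, $\Phi$ is $\sqrt{(N+1)/2}$ times an orthogonal matrix.
- For tanh, $\Phi$ is within $2e^{-N}$, entrywise, of the matrix with entries $+1$ for $i\le\iota$ and $-1$ otherwise. The inverse of that matrix maps $y$ to $\frac12(y_1+y_N,\ y_2-y_1,\ \dots,\ y_N-y_{N-1})$.
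- For ReLU, $\Phi^{-1}$ takes second differences.

Place one copy of these features in each part of layer $L-2$. If $L>3$, pass $N^{-10}\iota$ through one neuron in each earlier layer, and then rescale it. Since $|\sigma(t)-t|\le t^3$ for $t\ge0$, this changes $\Phi$ by $o(1)$ in norm. An arbitrarily small perturbation makes all backbone biases non-zero.

On its copy of the features, let $w_j^A$ be $\Phi^{-1}$ times a standard Gaussian vector, and let it be zero elsewhere. Define $w_j^B$ likewise, and take $b_j\sim\mathcal N(0,1)$. This prior has $\lambda=1$ and $V=3$.

*Lower bounds.* Take a random GMN that computes $\mathfrak F$. We may assume $T\le N$, since $N$ probes always suffice. Choose $\varepsilon=1/50$, $\rho=N^{-3}$ and $s=N^{7C}$. For large $D$ and $N$, condition (2) holds.

By (7) and Lemma A.1, the density of $\mu_u$ with respect to the prior is at most $2s^{2N}\prod_x\psi(Y_x-u(x))$. Consequently,

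$$
\mu_u\Big(\max_x|Y_x-u(x)|>\frac1{4N}\Big)\le2s^{2N}e^{-N^4/32}=o(1).
$$

There are at most $N^5$ random parameters, each with prior standard deviation at most $s$. The probability under $\mu_u$ that one of them exceeds $sN$ in absolute value is thus at most $4s^{2N}N^5e^{-N^2/2}=o(1)$. So $\theta\sim\mu_u$ represents $u$ with probability $1-o(1)$, uniformly in $u$.

Sample the GMN and apply Theorem 4.1 to it. This computes $\mathfrak F(u)$ with probability at least $2/3$, using $O(Tkp/\kappa)$ probes. For a forward GMN, use Theorem 4.2 instead: probe $I$, sample $\theta\sim\mu_{u^I}$ and run the GMN. This algorithm is non-adaptive. In both cases, a majority vote over five runs raises the success probability above $3/4$. Finally, $p/\kappa=O(1)$ for sine and tanh, and $p/\kappa=O(\log N)$ for ReLU. ∎

*Remark.* For sine and tanh, the upper bounds can be met with sign equivariant local functions whenever the hidden biases are non-zero. It suffices to round towards zero, and to let each hidden vertex receive and store the index multiplied by the sign of its bias. The networks in the lower bound have non-zero hidden biases almost surely. On such networks, requiring sign equivariance therefore changes the cost by at most a constant factor.

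**Proof of Corollary 5.2.** Distinguishing the empty image from an image with one uniformly random foreground pixel takes $\Omega(N)$ probes. This covers emptiness and counting. For connectivity, fix one foreground pixel and apply the same argument to the pixels that are not adjacent to it.

For the second claim, let $u(1)=i/N$ with $i\in\{2,\dots,N\}$, let all other pixels be binary, and put $\mathfrak F(u)=u(i)$. Two adaptive probes suffice. If $i$ and the binary pixels are uniform and independent, then $q$ non-adaptive probes succeed with probability at most $\frac12+\frac q{2(N-1)}$. Hence $\mathsf Q_{\rm NA}(\mathfrak F)=\Theta(N)$. Both claims now follow from Theorem 5.1. ∎

**Proof of Proposition 5.3.** Write $u_\theta(x)=a_0+\sum_ja_j\sigma(\langle w_j,x\rangle+b_j)$. In the first iteration, hidden neuron $j$ collects its $d_0$ incoming weights, one per message coordinate. In the second, its outgoing edge sends $a_j\sum_{x\in\mathcal X}\sigma(\langle w_j,x\rangle+b_j)$. The output vertex adds $Na_0$ and obtains $\sum_xu_\theta(x)$ with rounding error at most $1/8$. This sum is within $1/4$ of the number of foreground pixels, so rounding recovers that number with $T=2$ and $k=d_0$. The bound $\mathsf Q=\Theta(N)$ was shown in the preceding proof. ∎
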